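# A Half-Space Bound on Task Confusion in Pretrained Class-Incremental Learning: From Density Overlap to a Single Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A class-incremental learner must separate classes that it never saw together. The Relaxed Infeasibility Theorem of Khademi Nori and Wang bounds the resulting excess loss, the task-confusion (TC) gap, by an exponential in the Mahalanobis margin between tasks. We give a one-dimensional proof. We project the features onto one direction per pair of tasks, place a threshold between two projected class means, and observe that the prototype head errs no more often than the threshold does. The argument needs only Cauchy–Schwarz and the tail of a scalar Gaussian. It divides the known prefactor by the number of classes and raises the constant in the exponent from $1/16$ to $9/128$, which is optimal. Like the original proof, ours concerns prototype heads that implement the Gaussian likelihood rule. We show that the inequality fails under two looser readings of the head assumption.

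## 1 Introduction

A common approach to class-incremental learning (class-IL) freezes a pretrained backbone and classifies from the means and covariances of its features, by linear or quadratic discriminant analysis (LDA, QDA) [Hayes and Kanan, 2020, Goswami et al., 2023].

Preventing catastrophic forgetting (CF) does not in general give the loss of joint training, because sequential training never optimises comparisons across tasks [Khademi Nori and Kim, 2024]. Khademi Nori and Wang [2026a], cited below as KW, bound the shortfall for prototype heads on Gaussian features. Take $T$ tasks of $C$ classes, $N=TC$, and a zero-one-type loss bounded by $M$. Under a condition on the spread of the class means, their main result (KW, Theorem 3.4) is

$$0\le \mathrm{TC\ gap}\le \frac{MC^2T(T-1)}{N-1}\exp\Big(-\frac{\gamma_{\min}}{16\,\kappa_{\max}}\Big). \tag{1}$$

Here $\gamma_{\min}$ is the smallest squared Mahalanobis distance between task centroids, and $\kappa_{\max}$ compares class covariances with task covariances.

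**This paper.** KW compute the overlap of two class densities in $\mathbb R^p$. The answer involves a metric that depends on the class pair, so it must then be converted to the metric of the task pair. We avoid both operations. The head is the most accurate rule between two classes, so any rule we choose bounds its error from above. We choose a half-space whose normal depends only on the two tasks. Its error is a scalar Gaussian tail, controlled directly by the quantities in (1).

**Contributions and findings.** **(1)** A short, self-contained proof of inequality (1) with better constants (§3). The complete proof is in §A.1 and §A.2, and nothing else in the paper is needed for it. **(2)** An example showing that the new exponent is optimal (§A.3). **(3)** A counterexample for two heads that resemble the likelihood rule, and a repaired bound for pooled LDA (§4).

**Related work.** The loss matrix is due to Khademi Nori and Kim [2024]. The theorem, its geometric quantities and the reduction of the gap to the off-diagonal blocks are due to KW, whose proof is the only earlier one we know. It rests on the Gaussian formula for the coefficient of Bhattacharyya [1943]; see Duda et al. [2000]. Their companion paper bounds cross-task error by class-pair distances when all covariances are equal [Khademi Nori and Wang, 2026b, Corollary 5.3].

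Our tools are classical. The direction is that of Fisher [1936], applied to task centroids. The threshold that equalises two Gaussian errors underlies the minimax linear rule of Anderson and Bahadur [1962] and its distribution-free counterpart [Lanckriet et al., 2002]. Frigyik and Gupta [2011] also bound Bayes error through linear rules, and Juditsky and Nemirovski [2016] analyse affine tests through exponential moments. Those works optimise the direction for the testing problem at hand. Our observation is that (1) needs no optimisation: one explicit direction serves all $C^2$ class pairs of a block.

## 2 Preliminaries

The labels $\{1,\dots,N\}$ are split into $T\ge2$ tasks $\mathcal Y^{(1)},\dots,\mathcal Y^{(T)}$ of size $C$. The backbone is frozen, and we write $Z\in\mathbb R^p$ for the feature vector of an example with label $Y$. The priors $\pi_r=\mathbb P(Y=r)>0$ are arbitrary. A head $\psi$ gives each class a score $g_r(Z)$. Between classes $k$ and $l$ it predicts the one with the larger score, denoted $\hat y_{kl}(Z)$. Ties go to the smaller label.

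**Loss matrix.** For $k\ne l$, let $v_{kl}$ be the loss incurred in this comparison, and put

$$\rho_{kl}(\psi)=\frac1{N-1}\,\mathbb E\big[v_{kl}\,\mathbf 1\{Y\in\{k,l\}\}\big].$$

**Condition (L)** (Zero-one-type loss). When $Y\in\{k,l\}$, we have $0\le v_{kl}\le M\,\mathbf 1\{\hat y_{kl}(Z)\ne Y\}$.

This pairwise form is the one used in KW, Eq. (17). Remark A.1 obtains (1) for an $N$-way loss as well.

**The TC gap.** Let $|P_{ij}(\psi)|$ be the sum of $\rho_{kl}(\psi)$ over distinct $k\in\mathcal Y^{(i)}$ and $l\in\mathcal Y^{(j)}$. Write

$$S_{\rm diag}=\sum_t|P_{tt}|,\qquad S_{\rm off}=\sum_{i\ne j}|P_{ij}|,\qquad S_{\rm tot}=S_{\rm diag}+S_{\rm off}.$$

Fix any family $\Psi$ of heads. A head $\psi^\dagger\in\Psi$ is *CF-optimal* if it minimises $S_{\rm diag}$ over $\Psi$. Its gap is

$$\mathrm{TC\ gap}=S_{\rm tot}(\psi^\dagger)-\inf_{\psi\in\Psi}S_{\rm tot}(\psi).$$

## 3 Projected Representations and the Relaxed Infeasibility Theorem

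**The Mahalanobis margin.** Let $\mu_r$ and $\Sigma_r$ be the mean and covariance of $Z$ in class $r$. Let $\mu^{(t)}$ and $\Sigma^{(t)}$ be their unweighted averages over $r\in\mathcal Y^{(t)}$.

**Definition 3.1** (Margin, spread and scatter, after KW). For tasks $i\ne j$, put $M_{ij}=(\Sigma^{(i)}+\Sigma^{(j)})/2$ and $\|y\|_{ij}^2=y^\top M_{ij}^{-1}y$. Define

$$\gamma_{ij}=\|\mu^{(i)}-\mu^{(j)}\|_{ij}^2,\qquad
\nu_{ij}=\frac{2}{\sqrt{\gamma_{ij}}}\Big(\max_{k\in\mathcal Y^{(i)}}\|\mu_k-\mu^{(i)}\|_{ij}+\max_{l\in\mathcal Y^{(j)}}\|\mu_l-\mu^{(j)}\|_{ij}\Big).$$

Let $\kappa_{ij}$ be the least $\kappa$ such that $\Sigma_r\preceq\kappa\Sigma^{(t)}$ for all $t\in\{i,j\}$ and $r\in\mathcal Y^{(t)}$. Set $\gamma_{\min}=\min_{i\ne j}\gamma_{ij}$ and $\kappa_{\max}=\max_{i\ne j}\kappa_{ij}$.

**Assumption 3.2** (Gaussian features). Given $Y=r$, the vector $Z$ has a non-degenerate Gaussian density $f_r$. Moreover, $\gamma_{\min}>0$.

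**Condition (S′)** (Bounded spread). $\nu_{ij}\le1/2$ for all $i\ne j$.

**The prototype head.** The *prototype head* has the population scores

$$g_r(z)=-(z-\mu_r)^\top\Sigma_r^{-1}(z-\mu_r)+b_r,\qquad b_r=2\log\pi_r-\log\det\Sigma_r. \tag{2}$$

Thus $g_r=2\log(\pi_rf_r)$ up to a constant common to all classes. This is QDA for arbitrary covariances, and it is LDA when the covariances agree. It is the head of KW's Assumption D.1 as their proof reads it: their §E.1, Step 1 passes to the population limit, absorbs priors and determinants into $b_r$, and identifies the head with the Bayes rule in their Eq. (18). Section 4 shows that (1) can fail without this identification.

**Relaxed Infeasibility.** One estimate carries the theorem (proof in §A.1).

**Lemma 3.3** (Half-space bound). *Suppose Assumption 3.2 and Condition (L) hold, and let $i\ne j$ satisfy $\nu_{ij}\le2$. Then, for all $k\in\mathcal Y^{(i)}$ and $l\in\mathcal Y^{(j)}$, the prototype head has*

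$$\rho_{kl}\le\frac{M}{N-1}\cdot\frac{\pi_k+\pi_l}{2}\,\exp\Big(-\frac{(1-\nu_{ij}/2)^2}{8\,\kappa_{ij}}\,\gamma_{ij}\Big).$$

**Reading the exponent.** After projection, the two class means are at least $(1-\nu_{ij}/2)\sqrt{\gamma_{ij}}$ apart, and their standard deviations sum to at most $2\sqrt{\kappa_{ij}}$. The exponent is minus half the square of the ratio.

Summing the entries gives the main result (proof in §A.2).

**Theorem 3.4** (Relaxed Infeasibility). *Assume:*

1. *Gaussian features (Assumption 3.2);*
2. *the CF-optimal head $\psi^\dagger$ is the prototype head (2);*
3. *Condition (L);*
4. *Condition (S′).*

*Then*

$$0\le\mathrm{TC\ gap}\le S_{\rm off}(\psi^\dagger)\le\frac{M(N-C)}{N-1}\exp\Big(-\frac{9\,\gamma_{\min}}{128\,\kappa_{\max}}\Big). \tag{3}$$

*In particular, (1) holds, since $C^2T(T-1)=N(N-C)$ and $9/128>1/16$.*

The competitors in $\Psi$ may have any form. KW also assume task incompatibility and bounded features, and we use neither. Boundedness has to be dropped in any case, since a non-degenerate Gaussian is unbounded.

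**Corollary 3.5** (Operational rate). *If Condition (S′) is replaced by $\nu_{ij}\le a\le2$ for all $i\ne j$, then (3) holds with $(1-a/2)^2/8$ in place of $9/128$.*

Since $(1-a/2)^2\ge1-a$, this contains KW's Corollary 3.5, including the rate $\exp(-\gamma_{\min}/8)$ for $a=0$ and $\kappa_{\max}=1$.

**Comparison of the proofs.** Both proofs use the optimality of the likelihood rule and the inequality $\mathrm{TC\ gap}\le S_{\rm off}(\psi^\dagger)$. They differ in the work between these two facts.

| Step | KW | This paper |
|---|---|---|
| Bound the pairwise error | Bhattacharyya inequality (cited) | Exhibit a threshold |
| Evaluate that bound | Closed form of a $p$-dimensional overlap integral (cited) | Scalar tail bound, proved in one line |
| Discard the determinant term | Determinantal AM–GM inequality (cited) | Does not arise |
| Pass from class to task covariances | Order reversal under matrix inversion | $(a+b)^2\le2a^2+2b^2$ |
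| Pass from class to task means | Triangle inequality | Cauchy–Schwarz |

## 4 Scope of the Head Assumption

The wording of KW's Assumption D.1 also admits two heads that can differ from (2) when covariances vary. Both have $b_r=2\log\pi_r$:

- *pooled LDA* uses the metric $\Sigma_{\rm pool}^{-1}$ for every class, where $\Sigma_{\rm pool}$ is the average class covariance;
- *determinant-free QDA* uses the metrics $\Sigma_r^{-1}$.

KW's identification with the Bayes rule does not hold for these heads in general, and neither does the inequality (proof in §B.1). As in §3, we omit boundedness and task incompatibility. KW note in their Theorem 4.5 that their bound does not use the latter.

**Proposition 4.1** (Failure for mismatched heads). *There are Gaussian configurations with $T=3$, $C=2$, zero-one loss, $\kappa_{\max}=1$, Condition (S′) and $\gamma_{\min}\to\infty$ in which both heads minimise $S_{\rm diag}$ over all heads and have $S_{\rm off}>1/75$. Each has TC gap at least $1/75-o(1)$ in any family that also contains the head (2) or the Euclidean nearest-mean head.*

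Pooled LDA does obey the bound when the geometry is measured in its own metric (proof in §B.2). Define $\bar\gamma_{ij}$, $\bar\nu_{ij}$ and $\bar\gamma_{\min}$ by replacing $M_{ij}$ with $\Sigma_{\rm pool}$ in Definition 3.1. Let $\bar\kappa$ be least such that $\Sigma_r\preceq\bar\kappa\Sigma_{\rm pool}$ for all $r$.

**Proposition 4.2** (Pooled LDA with unequal covariances). *Suppose the features are non-degenerate Gaussian, Condition (L) holds, $\bar\gamma_{\min}>0$, and all $\bar\nu_{ij}\le1/2$. If pooled LDA is CF-optimal, then*

$$0\le\mathrm{TC\ gap}\le\frac{2M(N-C)}{N-1}\exp\Big(-\frac{9\,\bar\gamma_{\min}}{128\,\bar\kappa}\Big).$$

## 5 Limitations and Conclusion

**Limitations.** As in KW, the results concern Gaussian features and population statistics. They do not cover estimation error or softmax cross-entropy heads. KW report that Condition (S′) fails on their benchmarks, and we make no empirical claim.

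**Conclusion.** The Relaxed Infeasibility Theorem is a statement about one linear feature per pair of tasks. Along that feature, the margin separates the centroids, the spread condition keeps the class means apart, and the scatter ratio limits their variances. A threshold then attains the exponential rate, and the prototype head does at least as well.

## A Proofs from Section 3

### A.1 Proof of Lemma 3.3 (Half-Space Bound)

Write $\gamma,\nu,\kappa$ for $\gamma_{ij},\nu_{ij},\kappa_{ij}$.

**Step 1: Project.** Put

$$w=M_{ij}^{-1}\big(\mu^{(i)}-\mu^{(j)}\big)/\sqrt\gamma.$$

Then $w^\top(\mu^{(i)}-\mu^{(j)})=\sqrt\gamma$ and $w^\top M_{ij}w=1$. The second identity and Cauchy–Schwarz give $|w^\top y|\le\|y\|_{ij}$ for every $y$. In class $r$, the scalar $w^\top Z$ is Gaussian with mean $m_r=w^\top\mu_r$ and standard deviation $s_r=(w^\top\Sigma_rw)^{1/2}>0$. By the definitions of $\nu$ and $\kappa$,

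$$m_k-m_l=\sqrt\gamma+w^\top(\mu_k-\mu^{(i)})-w^\top(\mu_l-\mu^{(j)})\ge(1-\nu/2)\sqrt\gamma, \tag{4}$$

$$(s_k+s_l)^2\le2\,w^\top(\Sigma_k+\Sigma_l)w\le4\kappa\,w^\top M_{ij}w=4\kappa. \tag{5}$$

**Step 2: Threshold.** Let $x=(m_k-m_l)/(s_k+s_l)\ge0$. The point $c=m_k-xs_k=m_l+xs_l$ lies $x$ standard deviations from each mean. So the rule "predict $k$ exactly when $w^\top Z>c$" errs, in either class, with probability

$$Q(x):=\int_0^\infty\frac{e^{-(x+u)^2/2}}{\sqrt{2\pi}}\,du\le e^{-x^2/2}\int_0^\infty\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,du=\tfrac12e^{-x^2/2}.$$

**Step 3: Compare.** A rule that predicts $k$ on a set $A$ and $l$ elsewhere has error mass $\int_A\pi_lf_l+\int_{A^c}\pi_kf_k$. The prototype head picks the larger of $\pi_kf_k$ and $\pi_lf_l$ at every point, so it minimises this mass. Comparing it with the threshold rule gives

$$e_{kl}:=\mathbb P\big(Y\in\{k,l\},\ \hat y_{kl}(Z)\ne Y\big)\le\frac{\pi_k+\pi_l}{2}\,e^{-x^2/2}. \tag{6}$$

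Condition (L) gives $\rho_{kl}\le Me_{kl}/(N-1)$, and (4) and (5) give $x^2/2\ge(1-\nu/2)^2\gamma/(8\kappa)$. ∎

### A.2 Proof of Theorem 3.4 (Relaxed Infeasibility) and Corollary 3.5

The gap is non-negative because $\psi^\dagger\in\Psi$. Every $\psi\in\Psi$ has $S_{\rm tot}(\psi)\ge S_{\rm diag}(\psi)\ge S_{\rm diag}(\psi^\dagger)$, so the gap is at most $S_{\rm off}(\psi^\dagger)$.

Each class has $N-C$ partners in other tasks. Hence the weights $(\pi_k+\pi_l)/2$ sum to $N-C$ over ordered cross-task pairs. If all $\nu_{ij}\le a\le2$, Lemma 3.3 gives

$$S_{\rm off}(\psi^\dagger)\le\frac{M(N-C)}{N-1}\exp\Big(-\frac{(1-a/2)^2}{8\,\kappa_{\max}}\,\gamma_{\min}\Big).$$

This is the corollary, and $a=1/2$ is the theorem. ∎

*Remark A.1* (An $N$-way loss). KW's Eq. (3) can also be read with a single loss $v\in[0,M]$, shared by all pairs, that vanishes when the $N$-way prediction is correct. Inequality (1) holds under this reading too. With $I=\mathbb E\,v$, counting pairs gives $S_{\rm tot}=2I$ and $S_{\rm diag}=2I(C-1)/(N-1)$.

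For $C\ge2$ these have the same minimisers, so the gap is zero. For $C=1$ every pair is a cross-task pair, and an $N$-way error forces the true class to lose some pairwise comparison. By (4)–(6),

$$\mathrm{TC\ gap}\le2I\le2M\sum_{k<l}e_{kl}\le M(N-1)\,e^{-9\gamma_{\min}/(128\kappa_{\max})}.$$

This implies (1), whose prefactor is then $MN$.

### A.3 Tightness of the Bound

For the zero-one loss itself, Step 3 shows that the prototype head minimises every entry, so its gap is zero. Condition (L) also allows unequal costs, and then the exponent in (3) is attained.

Take $p=1$, $T=2$, uniform priors and $1\le\kappa<C$. In task 1, one class $k$ has mean $3\sqrt\gamma/8$ and variance $\kappa$. The other classes have mean $\sqrt\gamma/2+\sqrt\gamma/(8(C-1))$ and variance $(C-\kappa)/(C-1)$. Task 2 is the reflection of task 1 about $0$. Then $M_{12}=1$, $\gamma_{12}=\gamma$, $\nu_{12}=1/2$ and $\kappa_{12}=\kappa$.

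Charge $M$ for errors whose true label is in task 1, and nothing otherwise. Let $\Psi$ consist of the heads obtained from (2) by adding a constant $b\ge0$ to all task-1 scores. They share one value of $S_{\rm diag}$, and $S_{\rm off}\to0$ as $b\to\infty$. So the prototype head is CF-optimal and its gap equals its $S_{\rm off}$. It separates $k$ from its reflection at $0$, which gives

$$\mathrm{TC\ gap}\ge\frac{2M}{N(N-1)}\,Q\Big(\frac{3\sqrt\gamma}{8\sqrt\kappa}\Big)=\exp\Big(-(1+o(1))\frac{9\gamma}{128\,\kappa}\Big)\qquad(\gamma\to\infty).$$

## B Proofs from Section 4

### B.1 Proof of Proposition 4.1 (Failure for Mismatched Heads)

**Step 1: The configuration.** Take $R\ge8$, $p\ge2$ and uniform priors. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. The task centroids are $0$, $R\mathbf e_2$ and $R^2\mathbf e_1$, and the two class means of each task are its centroid $\pm\,\mathbf e_1$. Classes in tasks 1 and 2 have identity covariance. Classes in task 3 have covariance $\mathrm{diag}(1,L,\dots,L)$ with $L=3R^2-2$. Then $\kappa_{\max}=1$, $\gamma_{\min}=R^2$ and $\nu_{ij}\le4/R\le1/2$.

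Within a task, all four heads named in the proposition threshold the first coordinate at the centroid. This is the likelihood rule, so all four minimise $S_{\rm diag}$ over all heads.

**Step 2: The competitors.** As $R\to\infty$, the head (2) has $S_{\rm off}\to0$ by (3). The nearest-mean head errs with probability at most $Q(R/2)$ between tasks 1 and 2, and at most $Q\big((R^2-2)/(2\sqrt L)\big)$ on the other cross-task pairs. So it too has $S_{\rm off}\to0$. Both bounds are uniform in $p$.

**Step 3: Pooled LDA.** Here $\Sigma_{\rm pool}=\mathrm{diag}(1,R^2,\dots,R^2)$. Consider the classes with means $\mu_k=\mathbf e_1$ and $\mu_l=R\mathbf e_2-\mathbf e_1$. The head separates them by the hyperplane through their midpoint with normal

$$u=\Sigma_{\rm pool}^{-1}(\mu_l-\mu_k)=-2\mathbf e_1+\mathbf e_2/R.$$

We have $u^\top(\mu_l-\mu_k)=5$ and $\|u\|\ge2$. Each class is therefore misclassified with probability $Q\big(5/(2\|u\|)\big)\ge Q(5/4)>1/10$. Hence

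$$S_{\rm off}\ge2\rho_{kl}>2\cdot\tfrac15\cdot\tfrac26\cdot\tfrac1{10}=\tfrac1{75}.$$

**Step 4: Determinant-free QDA.** Fix $R$, take $k$ in task 1 and $l$ in task 3, and let $p\to\infty$. In class $k$, the law of large numbers gives $g_k(Z)/p\to-1$ and $g_l(Z)/p\to-1/L$ in probability. So $k$ loses to $l$ with probability tending to $1$, and $\liminf_pS_{\rm off}\ge2\cdot\frac15\cdot\frac16>\frac1{75}$. Choose $p=p(R)$ large enough.

Subtracting the total loss of either competitor in Step 2 gives the claimed gap for both heads. ∎

### B.2 Proof of Proposition 4.2 (Pooled LDA with Unequal Covariances)

Fix a cross-task pair $k,l$. Put $\delta=\mu_l-\mu_k$ and $D=\delta^\top\Sigma_{\rm pool}^{-1}\delta$. The triangle inequality and $\bar\nu_{ij}\le1/2$ give $D\ge9\bar\gamma_{\min}/16$. Expanding the scores,

$$\tfrac12(g_l-g_k)(Z)=\delta^\top\Sigma_{\rm pool}^{-1}(Z-\mu_k)-D/2+\log(\pi_l/\pi_k).$$

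In class $k$, the first term is a centred Gaussian with variance at most $\bar\kappa D$. Since $\Sigma_{\rm pool}$ is an average of the $\Sigma_r$, we have $\bar\kappa\ge1$, so $\lambda=1/(2\bar\kappa)$ lies in $(0,1)$. The exponential-moment argument of Chernoff [1952] gives

$$\pi_k\,\mathbb P(g_l\ge g_k\mid Y=k)\le\pi_k\,\mathbb E\big[e^{\lambda(g_l-g_k)/2}\mid Y=k\big]\le\pi_k^{1-\lambda}\pi_l^{\lambda}\,e^{-D/(8\bar\kappa)}.$$

Add the same bound with $k$ and $l$ exchanged, and use $\pi_k^{1-\lambda}\pi_l^\lambda\le(1-\lambda)\pi_k+\lambda\pi_l$. The error mass of the pair is then at most $(\pi_k+\pi_l)e^{-D/(8\bar\kappa)}$. Condition (L) and the summation in §A.2 complete the proof. ∎
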